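# Model Reference Adaptive Search: A Sharp Sample Size Condition and a Linear Rate for Smoothed Spherical Normal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Fu and Marcus proved that the Monte Carlo version of Model Reference Adaptive Search (MRAS) converges with probability one when its threshold increment $\varepsilon$ is positive and its sample size grows geometrically. We determine how many samples are needed. We consider problems with a well separated maximizer whose near-optimal sets have positive measure, with an integrability condition when $\varepsilon>0$. Convergence holds for all such problems if and only if $\varepsilon=0$ or the sample size schedule grows faster than logarithmically.

We then prove a rate for $\varepsilon=0$ and spherical (or uniformly well conditioned) normal models whose moments are smoothed with a constant gain $\upsilon\in(0,1)$. The objective may be multimodal and nonsmooth, but must satisfy an improvement condition near the maximizer, which holds at nondegenerate smooth maxima. For every unbounded schedule, however slow, the squared error of the model after $k$ iterations is $(1-\upsilon)^{k+o(k)}$ with probability one. For a constant sample size $N$ with $N/\upsilon$ large enough, the error decreases geometrically in the number of function evaluations.

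**Keywords:** global optimization, model reference adaptive search (MRAS), cross-entropy method (CE), sample size, linear convergence.

## 1 Introduction

When an objective function has many local optima and only its values are available, one common approach is to search with a probability distribution. Such *model-based* methods (Zlochin et al. 2004) alternate between two operations:

1. Draw candidate solutions from the current model and evaluate them.
2. Fit a new model that favors the better candidates.

The cross-entropy (CE) method (Rubinstein and Kroese 2004) and model reference adaptive search (MRAS) are of this type. Their cost depends on how many candidates each iteration needs and on how fast the models approach the optimum.

MRAS was introduced by Hu, Fu and Marcus (2005, journal version 2007); we refer to their report as HFM. Its main result, Theorem 5.1, gives convergence to the global optimum with probability one (w.p.1). It requires a sample size that grows geometrically with the iteration count, and it provides no rate.

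Later work reduced the sample size by changing the algorithm. Hu, Hu and Chang (2012) analyzed model-based methods as stochastic approximation schemes. Model-based annealing random search (Hu and Hu 2011) converges with polynomially growing samples. Stochastic averaging (Hu, Zhou and Fan 2014) and two time scales (Zhang and Hu 2017) allow a constant number of samples. These methods use gains that decrease to zero. Recently, Dragomir, Portier and Priser (2026) studied importance weights much like those of MRAS. For smooth problems in dimension $n$ with a nondegenerate optimum, they bound the root mean square error after $M$ evaluations by $O(M^{-2/(n+2)})$, with or without adaptation of the sampling distribution.

Geometric rates are known for other kinds of methods. Evolution strategies attain them on classes of unimodal functions (Auger and Hansen 2016, Akimoto et al. 2022) and near local minima (Gissler 2026). Under suitable growth conditions at the optimum, deterministic partitioning attains them when the local smoothness is known (Munos 2011), and attains $\exp(-cM/\ln M)$ when it is not (Bartlett et al. 2019). We know of no almost sure geometric rate for MRAS or its descendants on continuous multimodal problems.

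In this paper we keep the importance weights and the threshold rule of MRAS, and we strengthen Theorem 5.1 of HFM in three ways. The assumptions are stated in Sections 3.2 and 4.2.

(1) For a threshold increment $\varepsilon>0$, any superlogarithmic sample size schedule gives convergence under assumptions weaker than those of HFM. Every other nondecreasing schedule fails w.p.1 on a one-dimensional example.

(2) For $\varepsilon=0$, which the continuous theory of HFM excludes, every schedule gives convergence, including a constant one.

(3) For $\varepsilon=0$, well conditioned normal models with smoothed moments, and objectives satisfying a local improvement condition, convergence is geometric. We find the exact exponent for every unbounded schedule, with no tuning to the problem. If a constant sample size is large enough relative to the smoothing gain, the rate is geometric in the number of evaluations.

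Section 2 recalls the setting. Section 3 proves (1) and (2), and Section 4 proves (3). Section 5 lists the questions left open.

## 2 Background

The problem is to find

$$x^*\in\arg\max_{x\in\mathcal X}H(x),\qquad \mathcal X\subseteq\mathbb R^n,\tag{1}$$

where $\mathcal X$ is a Borel set and $H$ is a real Borel function. We write $H^*=H(x^*)$. Densities are taken with respect to $\nu$, which is Lebesgue measure, or counting measure when $\mathcal X$ is countable.

MRAS takes its models from a natural exponential family (NEF)

$$f(x,\theta)=\exp\{\theta^T\Gamma(x)-K(\theta)\}h(x).$$

It fits a model to a reference distribution $G$ by maximizing $E_G[\ln f(X,\theta)]$, which is the Kullback-Leibler (KL) projection. Any $\theta$ with $E_\theta[\Gamma(X)]=E_G[\Gamma(X)]$ is a maximizer. Assumptions A4′ and A5 of HFM ensure that the fitted parameter $\theta_k$ satisfies this moment equation.

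Theorem 5.1 of HFM states that $E_{\theta_k}[\Gamma(X)]\to\Gamma(x^*)$ w.p.1. It assumes $\varepsilon>0$, and that the sample size is multiplied by a factor $\alpha>1$ whenever the performance threshold fails to rise. The threshold can rise only finitely often, so iteration $k$ costs on the order of $\alpha^k$ evaluations.

We often use Lévy's extension of the Borel-Cantelli lemma (Williams 1991, Theorem 12.15). If $\{\mathcal F_k\}$ is a filtration and $B_k\in\mathcal F_{k+1}$, then up to a null set,

$$\{B_k\text{ occurs infinitely often}\}=\Big\{\sum_kP(B_k\mid\mathcal F_k)=\infty\Big\}.\tag{2}$$

## 3 Model Reference Adaptive Search (General Sample Sizes)

### 3.1 Algorithm Description

A *schedule* is a sequence of integers $1\le b_0\le b_1\le\cdots$. Its limit is denoted by $b_\infty\le\infty$.

**Algorithm MRAS with a general schedule**

- **Initialization:** Choose a schedule, $\rho_0\in(0,1]$, $\varepsilon\ge0$, $\lambda\in(0,1]$, $\upsilon\in(0,1]$, a strictly increasing $S:\mathbb R\to(0,\infty)$, and a density $f_0>0$ on $\mathcal X$ under which $\Gamma$ is integrable. Let $N_0=b_0$, and let $G_0$ be the distribution with density $f_0$.

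- **For $k=0,1,\dots$:**

  1. Draw $X^k_1,\dots,X^k_{N_k}$ independently from $\tilde f_k=(1-\lambda)f_k+\lambda f_0$.

  2. Let $\tilde\gamma_{k+1}$ be the $\lceil\rho_kN_k\rceil$th largest of the values $H(X_i^k)$. For $k\ge1$, let $J_k$ be the number of samples with $H(X_i^k)\ge\bar\gamma_k+\varepsilon/2$.

  3. Update $(\bar\gamma,\rho,N)$ as follows, leaving unchanged whatever is not mentioned.

     3a. If $k=0$ or $J_k\ge\lceil\rho_kN_k\rceil$, set $\bar\gamma_{k+1}=\tilde\gamma_{k+1}$.

     3b. If $1\le J_k<\lceil\rho_kN_k\rceil$, set $\rho_{k+1}=J_k/N_k$, and let $\bar\gamma_{k+1}$ be the $J_k$th largest value.

     3c. If $J_k=0$, let $N_{k+1}$ be the next term of the schedule.

  4. Let $\tilde g_{k+1}$ be the distribution on the samples with weights proportional to
  $$\frac{[S(H(X_i^k))]^k}{\tilde f_k(X_i^k)}\,I_{\{H(X_i^k)\ge\bar\gamma_{k+1}\}}.$$
  If all the weights vanish, set $\tilde g_{k+1}=\tilde g_k$.

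  5. Set $G_{k+1}=(1-\upsilon)G_k+\upsilon\tilde g_{k+1}$, and fit the next model $f_{k+1}$ to $G_{k+1}$.

For the KL projection one only needs to store $m_k:=E_{G_k}[\Gamma(X)]$, which satisfies

$$m_{k+1}=(1-\upsilon)m_k+\upsilon E_{\tilde g_{k+1}}[\Gamma(X)].\tag{3}$$

With the KL projection, $\upsilon=1$ and $b_{j+1}=\lceil\alpha b_j\rceil$, this is Algorithm MRAS$_1$ of HFM, with its search for a smaller $\rho$ solved explicitly. HFM smooth the parameter vector in their experiments. For $\upsilon<1$, equation (3) smooths the moments instead, as in Hu, Hu and Chang (2012), but with a constant gain.

Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$, and write $P_k=P(\cdot\mid\mathcal F_k)$. In this section $f_k$ may be any $\mathcal F_k$-measurable density, so it does not matter how a degenerate projection is handled.

The following properties are immediate from steps 3 and 4.

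**P1.** The sequences $\bar\gamma_k$ and $N_k$ are nondecreasing, $\rho_k$ is nonincreasing, and $N_k\le b_k$.

**P2.** If $J_k\ge1$, then $\rho_{k+1}=\min\{\rho_k,J_k/N_k\}$, and $\bar\gamma_{k+1}$ is the value of one of the samples counted by $J_k$.

**P3.** The distribution $\tilde g_k$ is supported in $\{H\ge\bar\gamma_k\}$.

**P4.** If $\varepsilon=0$, then $\bar\gamma_{k+1}\ge\tilde\gamma_{k+1}$, and $J_k=0$ implies $\tilde g_{k+1}=\tilde g_k$.

### 3.2 Global Convergence

**Assumptions:**

**A1.** $\nu\{H\ge\xi\}>0$ for every $\xi<H^*$.

**A2.** $\sup\{H(x):\|x-x^*\|\ge\delta\}<H^*$ for every $\delta>0$.

**A3.** $\Gamma$ is Borel, and continuous at $x^*$.

**A4.** If $\varepsilon>0$, then $\int_{\{H\ge H^*-\varepsilon\}}(1+\|\Gamma\|)\,d\nu<\infty$.

**Remark 1:** A1 and A2 are assumptions A2 and A3 of HFM. A3 and A4 follow from their assumptions that $\Gamma$ is continuous and that $\{H\ge H^*-\varepsilon\}$ lies in a compact set.

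**Lemma 3.1** *Assume A1, and let $\bar\gamma_\infty=\lim_k\bar\gamma_k$. For every schedule, the following hold w.p.1.*

1. *If $\varepsilon=0$, then $\bar\gamma_\infty=H^*$.*
2. *If $\varepsilon>0$, then the number $T$ of visits to steps 3a and 3b is finite, and $\bar\gamma_\infty>H^*-\varepsilon$. For all large $k$, $\bar\gamma_k=\bar\gamma_\infty$ and $N_k=b_{k-T}$.*

**Proof:** **(1)** Fix $\xi<H^*$ and let $p=\lambda\int_{\{H\ge\xi\}}f_0\,d\nu>0$. Let $B_k$ be the event that $J_k\ge1$ and every sample counted by $J_k$ has value at least $\xi$. By P2, $B_k$ implies $\bar\gamma_{k+1}\ge\xi$.

Let $z_k$ be the $\tilde f_k$-probability of $\{H<\bar\gamma_k\}$, so that $P_k(J_k=0)=z_k^{N_k}$. If $\bar\gamma_k<\xi$, then

$$P_k(B_k)\ge(z_k+p)^{N_k}-z_k^{N_k}\ge\max\{p\,P_k(J_k=0),\ p^{N_k}\}.\tag{4}$$

On the event $\{\bar\gamma_k<\xi\text{ for all }k\}$ no $B_k$ occurs, so (2) gives $\sum_kP_k(B_k)<\infty$ almost surely there. By the first bound in (4) and by (2), step 3c is then visited finitely often, so $N_k$ is bounded. The second bound in (4) now makes the sum diverge. Hence the event is null. Let $\xi\uparrow H^*$ along a sequence.

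**(2)** Each visit to step 3a or 3b after iteration 0 raises the threshold by at least $\varepsilon/2$, and the threshold never exceeds $H^*$. So $T<\infty$ and $J_k=0$ for all large $k$, which gives the last assertion. By A1 and (2), samples with value at least $H^*-\varepsilon/2$ appear infinitely often. Therefore $H^*-\varepsilon/2<\bar\gamma_\infty+\varepsilon/2$. ∎

**Theorem 3.1 (Continuous and Discrete Optimization)** *Assume A1–A4. If $\varepsilon=0$, or if $b_j/\ln j\to\infty$, then*

$$\lim_{k\to\infty}m_k=\Gamma(x^*)\quad w.p.1.$$

*In particular, $E_{\theta_k}[\Gamma(X)]\to\Gamma(x^*)$ w.p.1 whenever the models $f_k=f(\cdot,\theta_k)$ match the moments $m_k$.*

**Remark 2:** This contains part 3 of Theorem 5.1 of HFM. Parts 1 and 2 of that theorem, on $\varepsilon$-optimality in finite time, hold for every schedule by Lemma 3.1 and P3. Like HFM, we use the component $\lambda f_0$ and Hoeffding's inequality. We apply the inequality to an average that does not contain the factor $S^k$, which removes the need for geometric growth.

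**Proof:** Let $\psi(x)=\|\Gamma(x)-\Gamma(x^*)\|$. By (3), it suffices to show that $E_{\tilde g_k}[\psi(X)]\to0$.

If $\bar\gamma_\infty=H^*$, then P3 and A2 show that the support of $\tilde g_k$ shrinks to $x^*$, and A3 gives the result. By Lemma 3.1, this settles the case $\varepsilon=0$.

It remains to treat $\varepsilon>0$ on the event $\{\bar\gamma_\infty<H^*\}$. Fix $\delta>0$ and put

$$F=\{x:\|x-x^*\|\ge\delta,\ H(x)\ge H^*-\varepsilon\}.$$

By A2, there is $\xi'<H^*$ with $H\le\xi'$ on $F$. Fix $\xi\in(\xi',H^*)$. By A1, there is $a>0$ such that $D=\{H\ge\xi,\ f_0\ge a\}$ satisfies $0<\nu(D)<\infty$. Define

$$Y_k=\frac1{N_k}\sum_{i=1}^{N_k}\frac{I_D(X_i^k)}{\tilde f_k(X_i^k)},\qquad Z_k=\frac1{N_k}\sum_{i=1}^{N_k}\frac{\psi(X_i^k)I_F(X_i^k)}{\tilde f_k(X_i^k)}.$$

Given $\mathcal F_k$, the terms of $Y_k$ are independent, have mean $\nu(D)$, and lie in $[0,1/(\lambda a)]$. The inequalities of Hoeffding (1963) and Markov give

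$$P_k\big(Y_k<\nu(D)/2\big)\le e^{-N_k(\lambda a\nu(D))^2/2},\qquad P_k(Z_k>k^2)\le k^{-2}\int_F\psi\,d\nu .$$

By Lemma 3.1, $N_k/\ln k\to\infty$, and by A4 the integral is finite. Both bounds are therefore summable w.p.1. By (2), $Y_k\ge\nu(D)/2$ and $Z_k\le k^2$ for all large $k$.

On $\{\bar\gamma_\infty\le\xi\}$, every sample in $D$ receives positive weight. For large $k$, no sample with value below $H^*-\varepsilon$ does. Hence, almost surely on this event, for all large $k$,

$$E_{\tilde g_{k+1}}\big[\psi(X)I_{\{\|X-x^*\|\ge\delta\}}\big]\le\frac{S(\xi')^kZ_k}{S(\xi)^kY_k}\le\frac{2k^2}{\nu(D)}\Big(\frac{S(\xi')}{S(\xi)}\Big)^k\longrightarrow0.$$

Letting $\xi\uparrow H^*$ along a sequence, we obtain

$$\limsup_k E_{\tilde g_k}[\psi(X)]\le\sup_{\|x-x^*\|<\delta}\psi(x)$$

almost surely on $\{\bar\gamma_\infty<H^*\}$. Finally, let $\delta\downarrow0$ along a sequence and use A3. ∎

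The next result shows that the growth condition cannot be weakened.

**Theorem 3.2 (Necessity)** *Let $\varepsilon>0$, $\mathcal X=\mathbb R$ and $H(x)=-\min\{|x|,1+\varepsilon\}$, and let $f_0$ be the standard normal density. In each of the following cases, w.p.1 the mean $E_{G_k}[X]$ does not converge to $x^*=0$.*

1. *The models are normal with unit variance, and $\liminf_j b_j/\ln j<\infty$.*
2. *The models are arbitrary, $\lambda<1$, and $\liminf_j b_j/\ln j<1/\ln(1/\lambda)$.*

**Proof:** Choose a finite $C>\liminf_j b_j/\ln j$, with $C\ln(1/\lambda)<1$ in case 2. For $\delta\in(0,1/4)$, put $z=1-4\delta$ in case 1 and $z=\lambda(1-4\delta)$ in case 2. Each sample misses $[-3\delta,\delta]$ with conditional probability at least $z$. Take $\delta$ so small that $C\ln(1/z)<1$.

Since $\tilde f_k$ integrates to one, the set $D_k=\{x\in(\delta,2\delta]:\tilde f_k(x)\le2/\delta\}$ has length at least $\delta/2$. On this set $f_0\ge1/3$. Let $B_k$ be the event that $N_k\le k$, that $X_1^k\in D_k$, and that no sample of iteration $k$ lies in $[-3\delta,\delta]$. Then

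$$P_k(B_k)\ge\frac{\lambda\delta}6\,z^{N_k}I_{\{N_k\le k\}}.$$

There are arbitrarily large $j$ with $b_j\le C\ln j\le j/2$. For these $j$, P1 gives

$$\sum_{j/2\le k\le j}P_k(B_k)\ge\frac{\lambda\delta}{12}\,j^{\,1-C\ln(1/z)},$$

which is unbounded. By (2), $B_k$ occurs infinitely often w.p.1.

Suppose that $\bar\gamma_\infty\le-2\delta$ and that $B_k$ occurs for a large $k$. The weight of $X_1^k$ is then at least $\delta S(-2\delta)^k/2$. By Lemma 3.1, all samples with positive weight lie in $[-\varepsilon,\varepsilon]$. Those to the left of $-3\delta$ have total weight at most $kS(-3\delta)^k/(\lambda f_0(\varepsilon))$, which is a vanishing fraction of the whole. All the others exceed $\delta$. Thus $\limsup_kE_{\tilde g_k}[X]\ge\delta$. Since

$$\upsilon E_{\tilde g_{k+1}}[X]=E_{G_{k+1}}[X]-(1-\upsilon)E_{G_k}[X],$$

the mean $E_{G_k}[X]$ cannot tend to zero.

Finally, $\bar\gamma_\infty$ is the value of a sample, so $\bar\gamma_\infty<0$ w.p.1. Let $\delta\downarrow0$ along a sequence. ∎

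The example in case 1 satisfies A1–A4 with $\Gamma(x)=x$, and its moment equation is always solvable. The two theorems therefore combine as follows.

**Corollary 3.1 (Sharp Condition)** *Fix $\varepsilon,\rho_0,\lambda,\upsilon,S$ and a schedule. MRAS with moment matching converges w.p.1 for all problems and NEFs satisfying A1–A4 if and only if $\varepsilon=0$ or $b_j/\ln j\to\infty$.*

## 4 Model Reference Adaptive Search (Normal Models)

Theorem 3.1 holds even for $\lambda=1$, so it says nothing about the benefit of adapting the model. We now quantify that benefit. Throughout this section, $\mathcal X=\mathbb R^n$, $\varepsilon=0$, $\lambda,\upsilon\in(0,1)$, and $f_0$ is a nondegenerate normal density. A constrained problem with an objective bounded below is included by giving all infeasible points one value below that bound.

### 4.1 Algorithm Description

Let $\mu_k,\Sigma_k$ be the mean and covariance of $G_k$, and let $\tilde\mu_k,\tilde\Sigma_k$ be those of $\tilde g_k$. Step 5 gives

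$$\begin{aligned}\mu_{k+1}&=(1-\upsilon)\mu_k+\upsilon\tilde\mu_{k+1},\\ \Sigma_{k+1}&=(1-\upsilon)\Sigma_k+\upsilon\tilde\Sigma_{k+1}+\upsilon(1-\upsilon)(\tilde\mu_{k+1}-\mu_k)(\tilde\mu_{k+1}-\mu_k)^T.\end{aligned}\tag{5}$$

The last term is absent if one smooths $(\mu,\Sigma)$ directly, and our proof needs it. It widens the model when the mean moves. Hansen (2006) stressed the value of this effect in covariance adaptation.

Define

$$s_k^2=\operatorname{tr}\Sigma_k,\qquad U_k=E_{G_k}\|X-x^*\|^2=\|\mu_k-x^*\|^2+s_k^2,$$

$$\phi_k=\sup\{\|x-x^*\|:H(x)\ge\bar\gamma_k\}.$$

Thus $U_k$ is the squared error of the model, and $\phi_k$ bounds the error of every point that passes the threshold.

### 4.2 Rate of Convergence

**Assumptions:**

**B1.** There is $\kappa\ge1$ such that, for $k\ge1$, the model $f_k$ is normal with mean $\mu_k$ and an $\mathcal F_k$-measurable covariance matrix whose eigenvalues lie in $[s_k^2/\kappa,\ \kappa s_k^2]$.

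**B2.** There are $c>0$ and $\xi_0<H^*$ such that, whenever $H(x)\ge\xi_0$ and $0<r\le\|x-x^*\|$,

$$\nu\{y:\|y-x\|\le r,\ H(y)>H(x)\}\ge cr^n.$$

Under A2 we may raise $\xi_0$ so that $\mathcal L:=\{H\ge\xi_0\}$ is bounded, and we do so.

**Remark 3:** The spherical normal family is the NEF with $\Gamma(x)=(x,\|x\|^2)$. Its KL projection has covariance $s_k^2I/n$ and satisfies B1 with $\kappa=n$. The regularized full covariance $\Sigma_k+\zeta s_k^2I$ satisfies B1 for any $\zeta>0$. B2 says that a fixed fraction of the neighbors of a nearly optimal point improve on it. It resembles the success probability conditions used for evolution strategies (Akimoto et al. 2022). It requires no continuity and places no restriction on $H$ below the level $\xi_0$.

B1 implies

$$(2\pi\kappa s_k^2)^{-n/2}\exp\Big(-\frac{\kappa\|y-\mu_k\|^2}{2s_k^2}\Big)\le f_k(y)\le(2\pi s_k^2/\kappa)^{-n/2}.\tag{6}$$

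We need three lemmas. The first says that the model cannot shrink quickly, and cannot move far without widening.

**Lemma 4.1** *For $j\ge k$ and $a=(1-\upsilon)^{j-k}$,*

$$s_j^2\ge as_k^2\qquad\text{and}\qquad s_j^2\ge aE_{G_j}\|X-\mu_k\|^2\ge a\|\mu_j-\mu_k\|^2.$$

**Proof:** Write $G_j=aG_k+(1-a)G'$, where $G'$ is a distribution with mean $\mu_k+\Delta$. Then $\mu_j-\mu_k=(1-a)\Delta$, and the variance decomposition gives

$$s_j^2\ge as_k^2+a(1-a)\|\Delta\|^2.$$

This proves the first claim and shows that $a\|\mu_j-\mu_k\|^2\le(1-a)s_j^2$. The second claim follows from $E_{G_j}\|X-\mu_k\|^2=s_j^2+\|\mu_j-\mu_k\|^2$. ∎

The second lemma says that step 3 makes the selection strict without outside help.

**Lemma 4.2** *Assume A1, A2 and B1. Then w.p.1, $N_k\to b_\infty$, and for every $\rho>0$ we have $\rho_k\le\max\{\rho,1/b_\infty\}$ for all large $k$.*

**Proof:** See the Appendix. ∎

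**Lemma 4.3** *Assume A2 and B2. Let $r>0$, and let $\mathcal E\subseteq\mathcal L$ be nonempty, with $\|x-x^*\|\ge r$ for all $x\in\mathcal E$. Then the set*

$$\mathcal T=\{y:\operatorname{dist}(y,\mathcal E)\le r,\ H(y)>H(x)\text{ for all }x\in\mathcal E\}$$

*satisfies $\nu(\mathcal T)\ge cr^n$.*

**Proof:** Choose $x_i\in\mathcal E$ so that $H(x_i)$ increases to $\sup_{\mathcal E}H$, taking a constant sequence if the supremum is attained. The sets $\{y:\operatorname{dist}(y,\mathcal E)\le r,\ H(y)>H(x_i)\}$ are bounded and decrease to $\mathcal T$. By B2, each has measure at least $cr^n$. ∎

**Theorem 4.1 (Linear Convergence)** *Let $\varepsilon=0$ and $\lambda,\upsilon\in(0,1)$, and assume A1, A2, B1 and B2.*

1. *If the schedule is unbounded, then*
$$\lim_{k\to\infty}\frac{\ln U_k}k=\ln(1-\upsilon)\quad w.p.1.$$

2. *For all $\eta,\bar\upsilon\in(0,1)$ there is a finite $C=C(n,c,\kappa,\lambda,\bar\upsilon,\eta)$ such that, if $\upsilon\le\bar\upsilon$ and $b_\infty\ge C\upsilon$, then w.p.1*
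$$\ln(1-\upsilon)\le\liminf_{k\to\infty}\frac{\ln U_k}k\le\limsup_{k\to\infty}\frac{\ln U_k}k\le(1-\eta)\ln(1-\upsilon).$$

*The upper bounds also hold with $\phi_k^2$ in place of $U_k$.*

**Remark 4:** Part 1 requires no knowledge of the problem, and its exponent does not depend on $n$ or $H$. It covers the geometric schedule of HFM as well as arbitrarily slow ones. Part 2 covers every constant sample size, even $N=1$, once $\upsilon$ is small enough. The constant $C$ produced below is very large, and grows exponentially with $n$. The theorem is asymptotic and does not bound the time needed to reach $\mathcal L$.

The proof shows that in most blocks of iterations either the error contracts at almost the full rate, or a model that is too narrow widens. One potential function accounts for both outcomes. Potentials that combine the logarithm of the error with a penalty for a mismatched step size come from the drift analysis of evolution strategies (Akimoto et al. 2022).

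**Proof:** Lemma 4.1 gives $U_k\ge s_k^2\ge(1-\upsilon)^ks_0^2$, which proves the lower bounds. Part 1 follows from part 2 by taking $\bar\upsilon=\upsilon$ and letting $\eta\downarrow0$ along a sequence. We prove the upper bound in part 2 in five steps.

**(1) Constants.** Let $\beta=-\ln(1-\upsilon)$ and $\bar\beta=-\ln(1-\bar\upsilon)$. Put

$$L=\lceil6/\eta\rceil,\qquad u=\lceil1/\beta\rceil,\qquad t=Lu,\qquad\tau=\beta t,\qquad Q=e^{L(1+\bar\beta)}.$$

Since $1\le\beta u\le1+\bar\beta$, we have $\tau\ge L$ and $e^\tau\le Q$. Define

$$p=(1-\lambda)\,c\,(2\pi\kappa Q^4)^{-n/2}e^{-13\kappa Q^3},\qquad C=\frac{8\ln L}{p(1-\bar\upsilon)}.$$

Because $u\ge1/\beta\ge(1-\bar\upsilon)/\upsilon$,

$$e^{-puC\upsilon/8}\le1/L.\tag{7}$$

Let $k_0$ be the first $k\ge1$ at which $\bar\gamma_k\ge\xi_0$, $N_k\ge C\upsilon$ and $\rho_k\le\max\{p/2,1/b_\infty\}$. By Lemmas 3.1 and 4.2, this stopping time is finite w.p.1. By P1, the three conditions persist. Since $\rho_k\le1/b_\infty$ implies $\lceil\rho_kN_k\rceil=1$, we have

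$$\lceil\rho_kN_k\rceil\le\lceil pN_k/2\rceil,\qquad k\ge k_0.\tag{8}$$

**(2) The potential.** Set $V_{k_0}=\max\{U_{k_0},\phi_{k_0}^2\}$ and

$$V_{k+1}=(1-\upsilon)V_k+\upsilon\phi_{k+1}^2,\qquad k\ge k_0.$$

The sequence $\phi_k$ is nonincreasing, and P3 gives $U_{k+1}\le(1-\upsilon)U_k+\upsilon\phi_{k+1}^2$. By induction,

$$V_k\ge\max\{U_k,\phi_k^2\}\ge s_k^2\qquad\text{and}\qquad V_{k+1}\le V_k.$$

Define $\Psi_k=2\ln V_k-\ln s_k^2$, so that $\Psi_k\ge\ln V_k$.

Divide the iterations from $k_0$ onward into blocks of length $t$. For a block starting at $k$, Lemma 4.1 and the monotonicity of $V$ give

$$\Psi_{k+t}-\Psi_k\le\tau.\tag{9}$$

Call the block *good* if $\Psi_{k+t}-\Psi_k\le-(1-4/L)\tau$, and *bad* otherwise. The block is good if $s_{k+t}^2\ge e^\tau s_k^2$. By Lemma 4.1, it is therefore good if $s_j>Qs_k$ for some $j\in[k,k+t]$.

**(3) A set whose removal makes the block good.** Condition on the history at the start $k$ of a block, and put $r=s_k/Q$. Define

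$$\mathcal E=\begin{cases}\{x\in\mathcal L:\|x-x^*\|\ge r\}&\text{if }\|\mu_k-x^*\|<(2Q+1)s_k\quad\text{(Case 1)},\\ \{x\in\mathcal L:\|x-\mu_k\|\le2Qs_k\}&\text{otherwise}\quad\text{(Case 2)}.\end{cases}$$

In both cases $\|x-x^*\|\ge r$ on $\mathcal E$. Say that $\mathcal E$ is *cleared* if $\bar\gamma_{k+u}>H(x)$ for every $x\in\mathcal E$. In that event, $\{H\ge\bar\gamma_j\}\subseteq\mathcal L\setminus\mathcal E$ for all $j\ge k+u$. We claim that the block is then good.

*Case 1.* Here $\phi_j\le r$ for $j\ge k+u$. Since $r^2\le Q^{-2}V_k$,

$$V_{k+t}\le e^{-\beta(t-u)}V_{k+u}+r^2\le2e^{-\tau+\tau/L}V_k.$$

Using $s_{k+t}^2\ge e^{-\tau}s_k^2$ and $\ln4\le2\tau/L$, we obtain

$$\Psi_{k+t}-\Psi_k\le\ln4-2\tau+2\tau/L+\tau\le-(1-4/L)\tau.$$

*Case 2.* By P3, the distributions $\tilde g_j$ with $k+u<j\le k+t$ are supported at distance more than $2Qs_k$ from $\mu_k$. Their total weight in $G_{k+t}$ is $1-e^{-\beta(t-u)}\ge1/2$. Lemma 4.1 gives

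$$s_{k+t}^2\ge e^{-\tau}\cdot2Q^2s_k^2\ge e^\tau s_k^2.$$

This proves the claim.

**(4) Bad blocks are unlikely.** If $\mathcal E$ is empty, it is cleared and the block is good. Otherwise, let $\mathcal T$ be the set of Lemma 4.3. In Case 1, $\mathcal T\subseteq\mathcal L\setminus\mathcal E$, so $\mathcal T$ lies within distance $r$ of $x^*$. In Case 2, it lies within distance $r$ of $\mathcal E$. In both cases,

$$\|y-\mu_k\|\le(2Q+2)s_k\le4Qs_k,\qquad y\in\mathcal T.$$

Let $k\le j<k+u$, and suppose that $s_j\le Qs_k$. Lemma 4.1 gives $s_k\le Q^{1/2}s_j$ and $\|\mu_j-\mu_k\|\le Q^{1/2}s_j$. Hence $\|y-\mu_j\|\le5Q^{3/2}s_j$ on $\mathcal T$. By (6) and Lemma 4.3,

$$\int_{\mathcal T}\tilde f_j\,d\nu\ge(1-\lambda)\,c\,(s_k/Q)^n\,(2\pi\kappa Q^2s_k^2)^{-n/2}e^{-13\kappa Q^3}=p.$$

Let $W_j$ be the event that $s_j\le Qs_k$ and fewer than $pN_j/2$ samples of iteration $j$ fall in $\mathcal T$. The Chernoff bound for the lower tail of a binomial variable gives

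$$P_j(W_j)\le e^{-pN_j/8}\le e^{-pC\upsilon/8}.$$

Suppose that $W_j$ fails. If $s_j>Qs_k$, the block is good by step (2). Otherwise, by (8), at least $\lceil\rho_jN_j\rceil$ samples lie in $\mathcal T$. Then P4 gives $\bar\gamma_{j+1}\ge\tilde\gamma_{j+1}>H(x)$ for all $x\in\mathcal E$, and the block is good by step (3).

A bad block therefore requires all of $W_k,\dots,W_{k+u-1}$. Successive conditioning and (7) yield

$$P_k(\text{the block is bad})\le1/L.\tag{10}$$

**(5) Conclusion.** By (10) and the strong law for bounded martingale differences, the upper limiting frequency of bad blocks is at most $1/L$ w.p.1. By (9), every block satisfies

$$\Psi_{k+t}-\Psi_k\le-(1-4/L)\tau+2\tau I_{\{\text{the block is bad}\}}.$$

Summing over blocks gives

$$\limsup_{i\to\infty}\frac{\ln V_{k_0+it}}{it}\le\limsup_{i\to\infty}\frac{\Psi_{k_0+it}}{it}\le-(1-6/L)\beta\le-(1-\eta)\beta\quad w.p.1.$$

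Since $V_k$ is nonincreasing, the same bound holds for $\limsup_k k^{-1}\ln V_k$. Both $U_k$ and $\phi_k^2$ are at most $V_k$. ∎

We next express the rate in terms of the number $M_k=N_0+\dots+N_{k-1}$ of function evaluations.

**Corollary 4.1 (Function Evaluations)** *Under the assumptions of Theorem 4.1, suppose that $b_\infty\ge C\upsilon$, where $C$ corresponds to $\eta=1/3$ and some $\bar\upsilon\in[\upsilon,1)$. This holds for every unbounded schedule. Then w.p.1, for all large $k$,*

$$\|\mu_k-x^*\|\le\exp\Big(-\frac{\upsilon M_k}{4\,b_{M_k}}\Big).$$

*For a constant sample size $N\ge C\upsilon$, the bound is $\exp(-\upsilon M_k/(4N))$.*

**Proof:** Since $\frac23\ln(1-\upsilon)<-\upsilon/2$, we have $U_k\le e^{-\upsilon k/2}$ for all large $k$. By P1, $k\le M_k\le kb_k\le kb_{M_k}$. ∎

Finally, we verify the assumptions on $H$ in familiar cases.

**Corollary 4.2 (Locally Concave Objectives)** *Let $\mathcal D$ be a convex set with nonempty interior that contains $\{H\ge\xi_0\}$ for some $\xi_0<H^*$. Suppose that $H$ is concave on $\mathcal D$ and that, for some $a_1,a_2,d>0$,*

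$$a_1\|x-x^*\|^d\le H^*-H(x)\le a_2\|x-x^*\|^d,\qquad x\in\mathcal D.$$

*Then A1, A2 and B2 hold, so Theorem 4.1 applies to models satisfying B1. This includes every $H$ that satisfies A2, is $C^2$ near $x^*$, and has a negative definite Hessian at $x^*$.*

**Proof:** The set $\{H\ge\xi_0\}$ lies within some distance $R>0$ of $x^*$. By convexity, there is $c'>0$ such that

$$\nu\{y\in\mathcal D:\|y-x^*\|\le s\}\ge c's^n,\qquad 0<s\le R.$$

Together with the growth bounds, this gives A1 and A2.

Let $\omega=(a_1/(2a_2))^{1/d}<1$, and let $x$ and $r$ be as in B2. By the growth bounds, $H>H(x)$ on

$$F=\{y\in\mathcal D:\|y-x^*\|\le\omega\|x-x^*\|\}.$$

Contract $F$ toward $x$ by the factor $r/(2\|x-x^*\|)$. The image lies within distance $r$ of $x$ and has measure at least $c'(\omega r/2)^n$. By concavity, $H>H(x)$ on it. This proves B2.

For the last assertion, take $\mathcal D$ to be a small ball around $x^*$ and $d=2$. ∎

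## 5 Conclusions and Future Work

Under A1–A4, the geometric sample growth in the convergence theorem of HFM is unnecessary. With a positive threshold increment, the exact requirement is superlogarithmic growth. With a zero increment, no growth is required. In the latter case, normal models with smoothed moments converge geometrically under B1 and B2, provided that the limiting sample size is large enough relative to the gain.

Several questions remain open. The rate theorem does not cover the unregularized full covariance matrix, or direct smoothing of $(\mu,\Sigma)$, so it does not apply to the exact configuration in the experiments of HFM. We have made no attempt to optimize $C$, and it would be useful to know the smallest ratio $N/\upsilon$ that gives a linear rate. Noisy objectives would need a different argument, since a monotone threshold cannot discard an overestimate.

## A Appendix

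**Proof of Lemma 4.2:** Let $q_k$ be the $\tilde f_k$-probability of $\{H\ge\bar\gamma_k\}$. Given $\mathcal F_k$, the count $J_k$ is binomial with parameters $N_k$ and $q_k$.

We first show that w.p.1,

$$J_k\ge1\text{ infinitely often}\qquad\text{and}\qquad J_k=0\text{ infinitely often}.\tag{11}$$

Almost surely no sample equals $x^*$, so $\bar\gamma_k<H^*$ for all $k$. Since $\bar\gamma_k\to H^*$ by Lemma 3.1, the first assertion follows.

The sets $\{H\ge\bar\gamma_k\}$ decrease to $\{x^*\}$, so $1-q_k\ge\lambda/2$ for all large $k$. On the event that step 3c is visited finitely often, $N_k$ is bounded. The eventual bound $P_k(J_k=0)\ge(\lambda/2)^{N_k}$ and (2) show that this event is null. This proves (11), and also that $N_k\to b_\infty$.

*Bounded schedules.* For all large $k$,

$$P_k(J_k=1)=N_kq_k(1-q_k)^{N_k-1}\ge(\lambda/2)^{b_\infty}P_k(J_k\ge1).$$

By (11) and (2), $J_k=1$ infinitely often. Then P2 gives $\rho_k\le1/b_\infty$ for all large $k$.

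*Unbounded schedules.* Fix $\rho\in(0,1)$. We claim that there is a constant $a>0$ such that, for $k\ge1$,

$$J_k=0\ \text{ and }\ q_k\le a\quad\Longrightarrow\quad q_{k+1}\le\rho/2.\tag{12}$$

If $J_k=0$, then $\tilde g_{k+1}=\tilde g_k$ by P4. Since $\upsilon\tilde g_k\le G_k$ as measures, we have $G_{k+1}\le2G_k$. Hence

$$s_{k+1}^2+\|\mu_{k+1}-\mu_k\|^2=E_{G_{k+1}}\|X-\mu_k\|^2\le2s_k^2.$$

By B1, $E_{f_{k+1}}\|X-\mu_k\|^2\le2n\kappa s_k^2$. Put $R^2=8n\kappa/\rho$. By Markov's inequality, $f_{k+1}$ gives mass at most $\rho/4$ to $\{y:\|y-\mu_k\|>Rs_k\}$. On the complementary ball, (6) and $s_{k+1}^2\ge(1-\upsilon)s_k^2$ give

$$f_{k+1}\le\Lambda f_k,\qquad\Lambda:=\big(\kappa^2/(1-\upsilon)\big)^{n/2}e^{\kappa R^2/2}\ge1.$$

The threshold has not changed, so $q_{k+1}\le\rho/4+\Lambda q_k$. Thus (12) holds with $a=\rho/(4\Lambda)$.

Now let $O_k=\{1\le J_k<\rho N_k\}$, and suppose that $N_k\ge4/\rho$. If $q_k>a$, then

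$$P_k(J_k=0)\le P_k(J_k=1)/a\le P_k(O_k)/a.\tag{13}$$

If $q_k\le\rho/2$, conditioning on the index of the first counted sample gives

$$E[J_k\mid\mathcal F_k,\,J_k\ge1]\le1+N_kq_k\le\tfrac34\rho N_k.$$

Markov's inequality then yields

$$P_k(J_k\ge1)\le4P_k(O_k).\tag{14}$$

Consider the event $\{\rho_k\ge\rho\text{ for all }k\}$. By P2, no $O_k$ occurs on it, so (2) gives $\sum_kP_k(O_k)<\infty$ almost surely there. By (13), (14) and (2), for all large $k$,

$$J_k=0\ \Longrightarrow\ q_k\le a,\qquad\qquad q_k\le\rho/2\ \Longrightarrow\ J_k=0.$$

Combined with (12), these show that $J_k=0$ implies $J_{k+1}=0$ for all large $k$. This contradicts (11), so the event is null. Letting $\rho\downarrow0$ along a sequence gives $\rho_k\to0$ w.p.1. ∎
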